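# Sharp Error Bounds for Stochastic Approximation across Transversal Discontinuities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a stochastic approximation process follows a solution of its mean differential equation over a finite horizon, for a class of discontinuous vector fields. Near the solution, the field must cross the level sets of a leading function. Its dependence on the level is arbitrary. Its remaining dependence on the state, and the gradient of the leading function, must have bounded variation along a cone containing the velocities in its interior. Discontinuities may intersect and may be dense, but sliding is excluded.

For bounded fields, steps at most $\gamma$, and martingale noise with a fixed positive bound, the worst-case expected error has exact order $\sqrt\gamma+\omega(\gamma)$. Here $\omega$ is an averaged modulus of continuity of the velocity of the solution. Beyond this level the error has Gaussian tails. We also give a pathwise bound for arbitrary noise, which contains Gorodeisky's approximation theorem.

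## 1 Introduction

This paper measures how far a stochastic process can move away, in finite time, from a trajectory of its average vector field. For a class of fields whose discontinuities are crossed transversally, the answer is governed by the velocity along that one trajectory.

Given a Borel vector field $F:\mathbb R^k\to\mathbb R^k$, we compare a solution of

$$\frac{dx}{dt}=F(x)\tag{1.1}$$

with a process satisfying

$$X_{n+1}-X_n=\gamma_n\big(F(X_n)+Y_n+U_{n+1}\big),\tag{1.2}$$

where $\gamma_n>0$ is the step, $Y_n$ is a bias, and $U_{n+1}$ is noise. Suppose that $F$ is Lipschitz, the steps are at most $\gamma$, and the noise is a bounded martingale difference. If the bias is small, a deviation of size $\varepsilon$ has probability at most $C\exp(-c\varepsilon^2/\gamma)$; see Benaïm (1999) and Benaïm & Weibull (2003).

For discontinuous $F$, the process approaches the solution set of a differential inclusion (Benaïm et al. (2005), Roth & Sandholm (2013), Nguyen & Yin (2023)). This general convergence comes with no finite-horizon rate. Gast & Gaujal (2012) obtain a rate under a one-sided Lipschitz condition. That condition allows sliding, but excludes even a scalar field that jumps from 1 to 2.

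The closest earlier result is the approximation theorem of Gorodeisky (2008), who introduced leading functions. It recovers the exponential bound when the solution crosses finitely many smooth surfaces, one at a time, and $F$ is Lipschitz between them. We go beyond that theorem in three ways.

First, we keep transversality but drop the piecewise Lipschitz structure. Under our Assumption L, the field may be discontinuous on a dense set and need not have bounded variation. Theorem 1 gives a pathwise estimate for arbitrary noise. In Gorodeisky's setting, it removes the additional error terms and the additional noise restriction that he needs for nonlinear leading functions.

Second, for bounded fields and bounded martingale noise, Theorem 2 gives the exponential bound for all deviations larger than a multiple of $\omega(\gamma)$. Since the accumulated noise has size $\sqrt\gamma$, the pathwise estimate would give only $\omega(\sqrt\gamma)$.

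Third, Theorem 3 gives a matching lower bound for every bounded field and solution satisfying Assumption L. Within this class, the worst-case error tends to zero exactly when the velocity is Riemann integrable. It has the classical order $\sqrt\gamma$ exactly when $\omega(h)=O(\sqrt h)$, which holds whenever the velocity has finite 2-variation.

Several ingredients come from deterministic work. Bounded variation along a cone is the uniqueness condition of Bressan (1988). Fields that depend measurably on a transversal function, which can then serve as a new time variable, were studied by Bressan & Shen (1998). Assumption L combines these two structures. The averaged modulus is that of Sendov & Popov (1988); Dontchev & Farkhi (1989) use it to bound Euler errors for right-hand sides that are irregular in time.

Among related results, Burden et al. (2016) study flows through finitely many intersecting surfaces. Ancona & Bressan (2004) obtain stability rates for patchy fields under perturbations of small total variation. For Brownian noise in one dimension, Fjordholm et al. (2022) prove convergence for every bounded measurable drift with a positive lower bound. Our lower bound shows that this fails for general discrete martingale noise.

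Section 2 presents a simple case and Section 3 the general model. Section 4 proves the estimate on one piece of the path, and Section 5 joins the pieces. Section 6 contains the lower bounds. Section 7 treats best responses in games with infinitely many types.

## 2 A Simple Case

A *solution* of (1.1) is a function $x:[0,T]\to\mathbb R^k$ with $x(t)=x(0)+\int_0^tF(x(s))\,ds$. Its *velocity* is $v(t)=F(x(t))$, extended by $v(0)$ for $t<0$ and by $v(T)$ for $t>T$.

For a bounded function $f$ on $\mathbb R$ and $h>0$, put

$$\operatorname{osc}_hf(s)=\sup_{r,r'\in(s-h,s+h)}|f(r)-f(r')|,\qquad \Omega_f(h)=\int_{\mathbb R}\operatorname{osc}_hf(s)\,ds.$$

The integrand is lower semicontinuous, hence measurable. Define

$$\omega(h)=h+\Omega_v(h),\qquad \omega(0)=0.$$

In the simple case we ask for regularity only within a family of parallel hyperplanes.

**Assumption H.** $F$ is bounded, and there are a neighborhood $V$ of $x([0,T])$, a vector $\lambda$, and a constant $L$ such that:

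- **H1.** $\lambda\cdot F\ge1$ on $V$.
- **H2.** $|F(z)-F(z')|\le L|z-z'|$ for all $z,z'\in V$ with $\lambda\cdot z=\lambda\cdot z'$.

Let $\tau_n=\sum_{i<n}\gamma_i$; we always assume that $\tau_n\to\infty$. Let $\hat X$ be the piecewise affine path with $\hat X(\tau_n)=X_n$, and let

$$D=\max_{0\le t\le T}|\hat X(t)-x(t)|.$$

**Theorem 2.1.** *Under Assumption H there is $c>0$ with the following property. Let $X$ satisfy (1.2) with $X_0=x(0)$, $Y_n=0$, deterministic steps at most $\gamma$, and martingale difference noise bounded by $u\le1$. If $0<\varepsilon\le1$ and $\omega(\gamma)\le c\varepsilon$, then*

$$\Pr[D\ge\varepsilon]\le2\exp\Big(-\frac{c\varepsilon^2}{u^2\gamma}\Big).$$

*Conversely, for every small $\gamma$, some such process with no noise has $D+\gamma\ge c\,\omega(\gamma)$.*

When $u=0$, the exponential is read as zero. The theorem follows from Proposition 3.1, Theorem 2, and Proposition 6.1 below.

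**Example 2.2.** For $k=1$, every Borel function $v:[0,1]\to[1,2]$ occurs as a velocity under Assumption H. Indeed, put $x(t)=\int_0^tv$ and $F(x(t))=v(t)$, with $F=1$ elsewhere.

Suppose that $v$ switches between 1 and 2 at the times $j^{-\beta}$, $j\ge2$, where $\beta>0$. Then $\omega(h)$ has the order of the measure of the $h$-neighborhood of these times, namely $h^{\beta/(1+\beta)}$. By Theorem 3, for fixed $u>0$ the worst-case error has exact order $\gamma^{\min\{1/2,\,\beta/(1+\beta)\}}$.

## 3 The General Model

### 3.1 The Deterministic Process

**Assumption L.** For each $t_0\in[0,T]$ there are an open ball $O$ centered at $x(t_0)$, a *leading function* $\varphi\in C^1(O)$, a closed convex cone $\Gamma$, a number $\kappa>0$, and functions $G:\mathbb R\times O\to\mathbb R^k$ and $W:O\to\mathbb R$ such that:

- **L1.** $F$, $\nabla\varphi$ and $W$ are bounded on $O$, and $F(z)=G(\varphi(z),z)$ there.
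- **L2.** For $z\in O$, we have $\nabla\varphi(z)\cdot F(z)\ge1$, and $F(z)+e\in\Gamma$ whenever $|e|\le\kappa$.
- **L3.** For all $s\in\mathbb R$ and all $z,z'\in O$ with $z'-z\in\Gamma$,
$$|G(s,z')-G(s,z)|+|\nabla\varphi(z')-\nabla\varphi(z)|\le W(z')-W(z).$$

We write $z\preceq z'$ for $z'-z\in\Gamma$. By L3, $W$ is nondecreasing for this relation. No regularity of $G$ in $s$ is required, and $W$ may jump.

**Proposition 3.1.** *Assumption L holds at $t_0$ in each of the following cases.*

1. *In a neighborhood of $x(t_0)$, $F$ is bounded and there are $C^1$ functions $\varphi_1,\dots,\varphi_r$, $r\ge1$, with $\nabla\varphi_j\cdot F\ge1$, such that $F$ is Lipschitz on each set where all the $\varphi_j$ have prescribed nonzero signs.*
2. *Assumption H holds.*

*Proof.* 1. Let $M$ bound $|F|$, let $L$ be a common Lipschitz constant, and put $n_j=\nabla\varphi_j(x(t_0))$ and $\beta=1/(4M)$. Choose $O$ so that $|\nabla\varphi_j-n_j|\le\beta/2$ on $O$, and let

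$$\Gamma=\{e:n_j\cdot e\ge\beta|e|\text{ for all }j\}.$$

On $O$ we have $n_j\cdot F\ge\beta|F|+1/2$. Hence L2 holds with $\varphi(z)=2n_1\cdot z$ and small $\kappa$.

If $z\preceq z'$ and $z\ne z'$, then $\varphi_j(z)<\varphi_j(z')$ for all $j$. So either the two points have the same nonzero signs, or some sign increases by at least 1. Thus L1 and L3 hold with

$$G(s,z)=F(z),\qquad W(z)=\frac L\beta\,n_1\cdot z+2M\sum_j\operatorname{sign}\varphi_j(z).$$

2. Use the same cone with $r=1$ and $n_1=\lambda$, and take $\varphi(z)=\lambda\cdot z$ and $W=(L/\beta)\varphi$. Let $G(s,\cdot)$ be an $L$-Lipschitz extension of $F$ from $V\cap\{\varphi=s\}$, which exists by Kirszbraun's theorem. ∎

*Remark 3.1.* Assumption G of Gorodeisky (2008) implies Assumption L. Under Assumption G, case 1 holds with $r=1$ at a finite nonempty set of crossing times. At every other time, $F$ is Lipschitz near $x(t)$. Also $v(t)\ne0$ there: otherwise Grönwall's inequality would keep $x$ constant up to a crossing time, where $v\ne0$. So case 1 applies at these times too, with a linear $\varphi_1$. Moreover, $v$ is piecewise Lipschitz and therefore has bounded variation.

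From now on, Assumption L is in force. Shrink the balls so that $\nabla\varphi$ is uniformly continuous on them. By compactness, there are $\rho>0$ and a partition of $[0,T]$ into $m_0$ intervals such that, for each interval, the closed $\rho$-neighborhood of its image under $x$ lies in one ball $O$. A *piece* is a nondegenerate closed subinterval $[a,b]$ of one of these intervals, together with the data of its ball.

Let $\Lambda\ge1$ bound $|F|$, $|\nabla\varphi|$, $|W|$ and $1/\kappa$ for all these balls. When $F$ is bounded, we also take $\Lambda\ge\sup|F|$. Choose $h_0>0$ such that, in each ball,

$$|\nabla\varphi(z)-\nabla\varphi(z')|\le\frac1{24\Lambda}\quad\text{if }|z-z'|\le h_0.\tag{3.1}$$

We call $\Lambda,\rho,h_0,m_0$ the *parameters*.

Integrating L2 shows that, for measurable $p:[t,t']\to O$,

$$\int_t^{t'}F(p(s))\,ds+e\in\Gamma\quad\text{if }|e|\le(t'-t)/\Lambda.\tag{3.2}$$

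In particular, on a piece, $x(t)\preceq x(t')$ for $t\le t'$, and $w=W\circ x$ is nondecreasing.

The following properties of the averaged modulus are standard.

**Lemma 3.2.**

1. *$\omega$ is nondecreasing, and $\omega(\alpha h)\le4\alpha\,\omega(h)$ for $\alpha\ge1$.*
2. *$\omega(h)\to0$ as $h\to0$ if and only if $v$ is Riemann integrable on $[0,T]$.*
3. *If $v$ has finite $p$-variation, $p\ge1$, then $\omega(h)=O(h^{1/p})$ as $h\to0$. For $p=1$ the converse also holds.*

*Proof.* 1. An open interval of radius $jh$ is the union of $2j-1$ overlapping intervals of radius $h$. Hence $\Omega_v(jh)\le(2j-1)\Omega_v(h)$. Take $j=\lceil\alpha\rceil$.

2. By dominated convergence, $\Omega_v(h)\to0$ exactly when $v$ is continuous almost everywhere.

3. We have $\Omega_v(h)=\int_0^{2h}\sum_j\operatorname{osc}_hv(s+2jh)\,ds$. The sum runs over disjoint intervals and has at most $T/(2h)+2$ nonzero terms, so Hölder's inequality gives the bound.

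For the converse, cover $[t,t']$ by intervals of radius $h$ centered on $s+h\mathbb Z$ and average over $s$. This gives $h|v(t')-v(t)|\le\int_{t-h}^{t'+h}\operatorname{osc}_hv$. The variation of $v$ along any fixed partition is therefore at most $2\Omega_v(h)/h$ for all small $h$. ∎

### 3.2 The Stochastic Approximation Processes

For $\tau_n\le t<\tau_{n+1}$, put $\bar X(t)=X_n$, $Y(t)=Y_n$ and $U(t)=U_{n+1}$. Then $\hat X'=F(\bar X)+Y+U$. Define the random quantities

$$y=\max_{\tau_n\le T}|Y_n|,\qquad \Delta=\max_{\tau_n\le T}|X_{n+1}-X_n|,\qquad \Psi=\max_{t\le T}\Big|\int_0^tU\Big|.$$

**Definition 3.3.** A process satisfying (1.2) is a *$(\gamma,u)$-Robbins–Monro process* if its steps are deterministic and at most $\gamma$, and, for some filtration $(\mathcal F_n)$ to which $X_n$ and $U_n$ are adapted, $E[U_{n+1}\mid\mathcal F_n]=0$ and $|U_{n+1}|\le u$.

The Markov property is not required. Both upper bounds will follow from one estimate for the following deterministic objects.

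**Definition 3.4.** An *$h$-path with bias $y$* consists of a continuous function $Z$ and step functions $P,Y,U$ on $[0,T]$ such that $Z'=F(P)+Y+U$ outside a finite set, and

$$|P-Z|\le h,\qquad |Y|\le y,\qquad |U|\le\Lambda.$$

## 4 One Piece of the Path

### 4.1 The Approximation Result

We first treat a piece inside which $w$ increases little. Large jumps of $w$ at its endpoints are allowed, and so are arbitrary oscillations of $v$ inside it.

**Proposition 4.1.** *There are $\eta>0$ and $C_0\ge1$, depending only on $T$ and the parameters, with the following property. Let $[a,b]$ be a piece with $w(b-)-w(a+)\le\eta$, and let $h>0$. Then there is a Borel matrix-valued function $A$ on $\mathbb R^k$, with operator norm at most $8\Lambda^2$, such that every $h$-path with bias $y$ satisfies*

$$1\wedge\max_{[a,b]}|Z-x|\le C_0\big(d+y+\omega(h)+N\big),$$

*where*

$$d=|Z(a)-x(a)|,\qquad N=\max_{a\le t\le b}\Big|\int_a^tA(P)U\Big|.$$

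### 4.2 Proof of Proposition 4.1

We compare $Z$ with the point of the solution on the same level of $\varphi$. The first step bounds the time spent on levels where the velocity oscillates. The second reduces the error to the variation of the field within a level. The last controls that variation by means of the cone.

#### 4.2.1 Notations

In this section, $C$ denotes constants depending only on $\Lambda$ and $T$. We use the substitution rule

$$\int_{S(t)}^{S(t')}f(s)\,ds=\int_t^{t'}f(S)\,S'\tag{4.1}$$

for Lipschitz $S$ and bounded Borel $f$. It follows from the case of continuous $f$ by the monotone class theorem.

The function $\psi=\varphi\circ x$ satisfies $1\le\psi'\le\Lambda^2$ almost everywhere on $[a,b]$. Let $\theta$ be its inverse, extended by $a$ below $\psi(a)$ and by $b$ above $\psi(b)$. Thus $\theta$ is 1-Lipschitz. Define $q,\xi:\mathbb R\to\mathbb R^{k+1}$ by

$$q(s)=\frac{(v(\theta(s)),\,1)}{\nabla\varphi(x(\theta(s)))\cdot v(\theta(s))},\qquad \xi(s)=(x(a),a)+\int_{\psi(a)}^sq.$$

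Then $|q|\le2\Lambda$, the last coordinate of $q$ is at least $\Lambda^{-2}$, and (4.1) gives

$$\xi(\psi(t))=(x(t),t),\qquad a\le t\le b.\tag{4.2}$$

Put $\ell=2\Lambda h$ and $K=24\Lambda^2$. We majorize the oscillation of $q$ by the slowly varying function

$$g(s)=\sup_r\ \operatorname{osc}_\ell q(r)\,\exp\Big(-\frac{|s-r|}{K\ell}\Big).$$

**Lemma 4.2.** *The function $g$ is continuous, $\operatorname{osc}_\ell q\le g\le4\Lambda$, and $\int_{\mathbb R}g\le C\omega(h)$. Moreover, $|g(s')-g(s)|\le g(s)/K$ whenever $|s'-s|\le\Lambda h$.*

*Proof.* All claims except the integral bound follow from the definition and from the inequality $g(s')\le g(s)\exp(|s-s'|/(K\ell))$.

By L3, $|\nabla\varphi(x(t))-\nabla\varphi(x(t'))|\le|w(t)-w(t')|$. Hence, with $t=\theta(s)$ and $t'=\theta(s')$,

$$|q(s)-q(s')|\le C\big(|v(t)-v(t')|+|w(t)-w(t')|\big).$$

Fix $r>0$ and integrate $\operatorname{osc}_rq$ over $[\psi(a),\psi(b)]$, substituting $s=\psi(t)$. The term with $v$ contributes at most $C\Omega_v(r)$. The term with the bounded monotone function $w$ contributes at most $Cr$. The complement of this interval contributes at most $8\Lambda r$. So $\Omega_q(r)\le C\omega(r)$.

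If $|r-r'|\le\ell$, then $\operatorname{osc}_\ell q(r)\le\operatorname{osc}_{2\ell}q(r')$. Averaging over such $r'$ gives

$$g(s)\le\frac1\ell\int_{\mathbb R}\operatorname{osc}_{2\ell}q(r')\exp\Big(-\frac{|s-r'|}{K\ell}\Big)dr'.$$

Therefore $\int g\le2K\Omega_q(2\ell)\le C\omega(h)$, by Lemma 3.2. ∎

For $p\in O$ and $e\in\mathbb R^k$, set

$$A(p)e=\Big(e,\ \ \nabla\varphi(p)\cdot e,\ \ g(\varphi(p))\,\nabla\varphi(p)\cdot e,\ \ q(\varphi(p))\,\nabla\varphi(p)\cdot e\Big),$$

and let $A=0$ outside $O$. Its norm is at most $8\Lambda^2$.

Since $\omega(h)\ge h$, by enlarging $C_0$ we may assume that

$$y\le\frac1{4\Lambda},\qquad h\le h_0,\qquad d+h<\rho.\tag{4.3}$$

Call $t\in[a,b]$ *admissible* if $Z$ and $P$ stay in $O$ during $[a,t]$. Up to such a time, $|Z'|\le3\Lambda$ and $|\varphi(Z)-\varphi(P)|\le\Lambda h$.

#### 4.2.2 The First Step

**Lemma 4.3.** *For every admissible $t$,*

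$$\int_a^tg(\varphi(P))\le C\omega(h)+2N,\qquad \varphi(Z(t))\ge\varphi(Z(a))+\frac{t-a}2-N.$$

*Proof.* Let $f$ be either $g$ or the constant 1. By Lemma 4.2 and (3.1),

$$\big|f(\varphi(Z))\nabla\varphi(Z)-f(\varphi(P))\nabla\varphi(P)\big|\le\frac{f(\varphi(P))}{12\Lambda}.$$

Also $|Z'|\le3\Lambda$ and $\nabla\varphi(P)\cdot(F(P)+Y)\ge3/4$. Consequently,

$$f(\varphi(Z))\,(\varphi\circ Z)'\ge\tfrac12f(\varphi(P))+f(\varphi(P))\,\nabla\varphi(P)\cdot U.$$

The last term is a coordinate of $A(P)U$. Integration gives

$$\int_{\varphi(Z(a))}^{\varphi(Z(t))}f\ \ge\ \frac12\int_a^tf(\varphi(P))-N.$$

The two choices of $f$ give the two claims. ∎

#### 4.2.3 The Second Step

For admissible $t$, let $Q(t)=x(\theta(\varphi(P(t))))$, and define

$$\mu=|F(P)-F(Q)|+|\nabla\varphi(P)-\nabla\varphi(Q)|+|\nabla\varphi(Z)-\nabla\varphi(P)|.$$

Note that $\mu\le6\Lambda$.

**Lemma 4.4.** *There is $C_1=C_1(\Lambda,T)$ such that, for every admissible $t$,*

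$$|Z(t)-x(t)|\le C_1\Big(d+y+\omega(h)+N+\int_a^t\mu\Big).$$

*Proof.* Let $H(t)=(Z(t),t)-\xi(\varphi(Z(t)))$. We first show that

$$C^{-1}|Z(t)-x(t)|\le|H(t)|\le C|Z(t)-x(t)|.\tag{4.4}$$

The upper bound follows from (4.2), because $\xi\circ\varphi$ is Lipschitz on $O$. For the lower bound, the last coordinate of $\xi$ has slope at least $\Lambda^{-2}$ and equals $t$ at $\psi(t)$. Hence $|\varphi(Z(t))-\psi(t)|\le\Lambda^2|H(t)|$, and

$$|Z(t)-x(t)|\le|H(t)|+|\xi(\varphi(Z(t)))-\xi(\psi(t))|\le(1+2\Lambda^3)|H(t)|.$$

By (4.1), $H'=(Z',1)-q(\varphi(Z))\,\nabla\varphi(Z)\cdot Z'$ almost everywhere. We rewrite this as

$$H'=\big[q(\varphi(P))-q(\varphi(Z))\big](\varphi\circ Z)'+\big[(U,0)-q(\varphi(P))\,\nabla\varphi(P)\cdot U\big]+\chi,\tag{4.5}$$

where

$$\chi=(F(P)+Y,1)-q(\varphi(P))\Big[\nabla\varphi(P)\cdot(F(P)+Y)+\big(\nabla\varphi(Z)-\nabla\varphi(P)\big)\cdot Z'\Big].$$

The definition of $q$ gives $(F(Q),1)=q(\varphi(P))\,\nabla\varphi(Q)\cdot F(Q)$. Subtracting this identity, we obtain

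$$|\chi|\le C(\mu+y).\tag{4.6}$$

The first term of (4.5) has norm at most $3\Lambda^2g(\varphi(P))$, whose integral is bounded by Lemma 4.3. The integral of the second term has norm at most $2N$. Now integrate (4.5) and apply (4.4). ∎

#### 4.2.4 The Last Step

Let $\tilde w$ equal $w$ on $(a,b)$, $w(a+)$ on $(-\infty,a]$, and $w(b-)$ on $[b,\infty)$. By monotonicity, for $r>0$,

$$\int_{\mathbb R}\big(\tilde w(t+r)-\tilde w(t-r)\big)\,dt=2r\big(w(b-)-w(a+)\big).\tag{4.7}$$

Put $\delta=d+h+N$.

**Lemma 4.5.** *Let $t$ be admissible. Suppose that $Z(t)$ and $P(t)$ lie within $r>0$ of $x(t)$, and that $t+\Lambda r<b$. If $t>a+\Lambda r$ or $t\ge a+4\Lambda\delta$, then*

$$\mu(t)\le4\big(\tilde w(t+\Lambda r)-\tilde w(t-\Lambda r)\big).$$

*Proof.* We claim that

$$\varphi(P(t))>\psi(a),\qquad W(P(t))\ge\tilde w(t-\Lambda r),\qquad W(Z(t))\ge\tilde w(t-\Lambda r).\tag{4.8}$$

Suppose first that $t>a+\Lambda r$. Then $\varphi(P(t))\ge\psi(t)-\Lambda r>\psi(a)$. By (3.2), $x(t-\Lambda r)\preceq P(t)$ and $x(t-\Lambda r)\preceq Z(t)$. This gives (4.8).

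Otherwise $\tilde w(t-\Lambda r)=w(a+)$ and $t-a\ge4\Lambda\delta$. By Lemma 4.3,

$$\varphi(P(t))\ge\psi(a)-\Lambda\delta+(t-a)/2>\psi(a).$$

Both $P(t)-x(a)$ and $Z(t)-x(a)$ differ from $\int_a^tF(P)$ by at most

$$\delta+y(t-a)\le\frac{t-a}{2\Lambda}.$$

Choose $a'\in(a,b)$ with $|x(a')-x(a)|\le(t-a)/(2\Lambda)$. Then (3.2) gives $x(a')\preceq P(t)$ and $x(a')\preceq Z(t)$. Since $w(a')\ge w(a+)$, (4.8) follows again.

We also have $\varphi(P(t))\le\psi(t)+\Lambda r<\psi(b)$. So $P(t)$ and $Q(t)$ lie on the same level $s=\varphi(P(t))$, with $\theta(s)\in(a,b)$ and $|\theta(s)-t|\le\Lambda r$.

Let $z=x(t+\Lambda r)$. Each $p\in\{P(t),Z(t),Q(t)\}$ satisfies $p\preceq z$, by (3.2), and $W(p)\ge\tilde w(t-\Lambda r)$. By L3,

$$|G(s,p)-G(s,z)|+|\nabla\varphi(p)-\nabla\varphi(z)|\le\tilde w(t+\Lambda r)-\tilde w(t-\Lambda r).$$

Since $F(P(t))=G(s,P(t))$ and $F(Q(t))=G(s,Q(t))$, the triangle inequality proves the lemma. ∎

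*Proof of Proposition 4.1.* Take $\eta=1/(16\Lambda C_1)$, and write

$$\varepsilon=d+y+\omega(h)+N,\qquad R(t)=h+\max_{[a,t]}|Z-x|.$$

Let $b'$ be the largest $t\in[a,b]$ with $R(t)\le\rho$. This time is admissible. Let $\sigma$ be the first $t\in[a,b']$ with $t+\Lambda R(t)\ge b$, and let $\sigma=b'$ if there is none.

For $a+4\Lambda\delta\le t<\sigma$, apply Lemma 4.5 with $r=R(t)$ and then use $R(t)\le R(\sigma)$. At earlier times use $\mu\le6\Lambda$. By (4.7),

$$\int_a^\sigma\mu\le24\Lambda^2\delta+8\Lambda\eta R(\sigma).$$

Lemma 4.4 now gives $R(\sigma)\le C\varepsilon+R(\sigma)/2$, so $R(\sigma)\le C\varepsilon$.

If $\sigma<b'$, then $b'-\sigma\le\Lambda R(\sigma)$. As $|Z'-x'|\le4\Lambda$, in all cases

$$R(b')\le(1+4\Lambda^2)R(\sigma)\le C\varepsilon.$$

If $C\varepsilon<\rho$, continuity of $R$ forces $b'=b$, and the estimate follows. If $C\varepsilon\ge\rho$, the estimate holds trivially once $C_0\ge C/\rho$. ∎

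## 5 The Whole Path

Cut each of the $m_0$ initial intervals at the points $\sup\{t:w(t)\le j\eta\}$, for those $j\in\mathbb Z$ for which the set is nonempty. This gives $m\le m_0(2\Lambda/\eta+3)$ pieces, each with $w(b-)-w(a+)\le\eta$.

Since $C_0\ge1$, we may replace $d$ by $1\wedge d$ in Proposition 4.1. Induction over the pieces then shows that every $h$-path with bias $y$ satisfies

$$1\wedge\max_{[0,T]}|Z-x|\le C\Big(|Z(0)-x(0)|+y+\omega(h)+\max_{i\le m}N_i\Big).\tag{5.1}$$

Here $N_i$ is the quantity $N$ of the $i$th piece, and $C$ depends only on $T$ and the parameters.

**Theorem 1.** *Under Assumption L there is $C$ such that every sequence satisfying (1.2) obeys*

$$1\wedge D\le C\big(|X_0-x(0)|+y+\omega(\Delta+\Psi)\big).$$

*Proof.* Let $h=\Delta+\Psi$, $Z(t)=\hat X(t)-\int_0^tU$, and $P=\bar X$. Then $Z'=F(P)+Y$ and $|P-Z|\le h$. This is an $h$-path with no noise, so all the $N_i$ vanish. If $h>0$, apply (5.1) and $|\hat X-Z|\le h\le\omega(h)$.

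If $h=0$, then $Y_0=-F(X_0)$. By L2, either $|X_0-x(0)|>\rho$ or $y\ge1/\Lambda$, and the bound is trivial. ∎

Together with Lemma 3.2, this gives the following.

**Corollary 5.1.** *Suppose that Assumption L holds and $v$ has bounded variation. There is $c>0$ such that, for $0<\varepsilon\le1$ and every process satisfying (1.2) with $|X_0-x(0)|$, $y$ and $\Delta$ almost surely at most $c\varepsilon$,*

$$\Pr[D\ge\varepsilon]\le\Pr[\Psi\ge c\varepsilon].$$

By Remark 3.1, the corollary contains Theorems 1 and 2 of Gorodeisky (2008). Those theorems have one more probability on the right for each crossing, and they also require $|X_{n+1}-X_n|\,|U_{n+1}|$ to be small.

For martingale noise we keep the noise inside the path, which lets us take $h$ of order $\gamma$.

**Theorem 2.** *Let $F$ be bounded, let Assumption L hold, and fix $\bar u>0$. There is $c>0$ such that, for $0<\varepsilon\le1$ and $u\le\bar u$, every $(\gamma,u)$-Robbins–Monro process with*

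$$|X_0-x(0)|+y+\omega(\gamma)\le c\varepsilon\quad\text{almost surely}$$

*satisfies*

$$\Pr[D\ge\varepsilon]\le2\exp\Big(-\frac{c\varepsilon^2}{u^2\gamma}\Big).$$

*Proof.* Choose the parameters with $\Lambda\ge\bar u$, and let $c\le1$. Then $(\hat X,\bar X,Y,U)$ is an $h$-path for the deterministic value $h=3\Lambda\gamma$. By (5.1) and Lemma 3.2, there is $c'>0$ such that, for small $c$, the event $D\ge\varepsilon$ implies $N_i\ge c'\varepsilon$ for some $i$.

Fix a piece $[a,b]$, and let $l_n$ be the length of $[\tau_n,\tau_{n+1}]\cap[a,b]$. Then $N$ is the maximal norm of the martingale with increments $l_nA(X_n)U_{n+1}$. These increments are bounded by $8\Lambda^2ul_n$, and $\sum l_n^2\le\gamma T$.

We use the following inequality of Pinelis (1994, Theorem 3.5). If a Hilbert-space martingale $M_n$ starts at zero and its increments are bounded by constants $b_n$, then

$$\Pr\big[\sup_n|M_n|\ge r\big]\le2\exp\Big(-\frac{r^2}{2\sum b_n^2}\Big).$$

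It yields $\Pr[D\ge\varepsilon]\le2m\,e^{-z}$ with $z=(c'\varepsilon)^2/(128\Lambda^4u^2\gamma T)$. Finally,

$$1\wedge(2me^{-z})\le(2me^{-z})^{1/m}\le2e^{-z/m}.\qquad∎$$

## 6 Lower Bounds

In this section $F$ is bounded, Assumption L holds, and constants may depend on $F$ and $x$. We show that the terms in Theorem 2 are needed for each such field and solution.

### 6.1 Processes without Noise

An *Euler scheme* is a sequence satisfying (1.2) with $X_0=x(0)$ and $Y_n=U_{n+1}=0$.

**Proposition 6.1.** *There are $K_0,c>0$ such that, for every small $h$, some Euler scheme with all steps in $[h,K_0h]$ satisfies $(1\wedge D)+h\ge c\,\omega(h)$.*

*Proof.* We find an inaccurate Riemann sum for $q$, and then make the scheme visit its nodes. In this proof, $\ell=\Lambda^2h$.

*Choice of a piece.* On a piece, $v(t)$ is obtained by dividing the first $k$ coordinates of $q(\psi(t))$ by the last one, which is at least $\Lambda^{-2}$. Thus

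$$\operatorname{osc}_hv(t)\le C\operatorname{osc}_\ell q(\psi(t)),\qquad a+h\le t\le b-h.$$

Integrate and sum over the $m_0$ initial intervals. The times within $h$ of their endpoints contribute $O(h)$. Hence one of these intervals, say $[a,b]$, satisfies

$$\omega(h)\le C\big(h+\Omega_q(\ell)\big).\tag{6.1}$$

*Choice of the nodes.* Call $S\subset\mathbb R$ a *grid* if it is a two-sided increasing sequence with gaps in $[\ell,4\ell]$. Put

$$q_S(s)=q\big(\max\{r\in S:r\le s\}\big),\qquad I(S)=\int_{\mathbb R}(q_S-q).$$

The integrand is bounded by $4\Lambda$ and vanishes outside $[\psi(a),\psi(b)+4\ell]$.

Averaging over translations gives a grid $S_1=\{r_j\}$, with $r_j=r_0+4j\ell$, such that

$$4\ell\sum_j\operatorname{osc}_\ell q(r_j+2\ell)\ge\Omega_q(\ell).$$

Choose $r_j'\in(r_j+\ell,r_j+3\ell)$ with $|q(r'_j)-q(r_j)|\ge\frac13\operatorname{osc}_\ell q(r_j+2\ell)$. Inserting $r'_j$ in the grid changes $I$ by

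$$e_j=(r_{j+1}-r'_j)\big(q(r'_j)-q(r_j)\big),$$

and $\sum_j|e_j|\ge\Omega_q(\ell)/12$. Some signed coordinate vector $\nu\in\mathbb R^{k+1}$ satisfies $\sum_j(\nu\cdot e_j)^+\ge\sum_j|e_j|/(2k+2)$.

Let $S_2$ be the grid obtained by inserting all the $r'_j$ with $\nu\cdot e_j>0$. Then $\nu\cdot(I(S_2)-I(S_1))=\sum_j(\nu\cdot e_j)^+$. So one of the two grids, call it $S$, satisfies

$$|I(S)|\ge\frac{\Omega_q(\ell)}{48(k+1)}.\tag{6.2}$$

*The scheme.* Let $h$ be so small that $10\Lambda\ell\le\min\{\rho/2,h_0\}$. Suppose that $\tau_n\in[a,b]$ and $|X_n-x(\tau_n)|\le\rho/2$. By L2 and (3.1), the function $\gamma\mapsto\varphi(X_n+\gamma F(X_n))$ has slope in $[1/2,\Lambda^2]$ on $[0,10\ell]$.

Choose $\gamma_n$ in this interval so that $\varphi(X_{n+1})$ is the first point of $S$ at or above $\varphi(X_n)+\ell$. The level rises by between $\ell$ and $5\ell$. Hence $h\le\gamma_n\le K_0h$, with $K_0=10\Lambda^2$. For all other $n$, set $\gamma_n=h$.

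*Its error.* Let $R=D+2\Lambda K_0h$, and suppose first that

$$R<\min\Big\{1,\frac\rho2,\frac{b-a}{2\Lambda}\Big\}.\tag{6.3}$$

Then $Z=\hat X$ and $P=\bar X$ form a $\Lambda K_0h$-path satisfying (4.3), and both stay within $R$ of $x$. Put $t_1=a+\Lambda R$ and $t_2=b-\Lambda R$.

From time $a+2K_0h\le t_1$ until time $b$, each step moves the level monotonically between consecutive points of $S$. Thus $q(\varphi(P))=q_S(\varphi(Z))$ on $(t_1,t_2)$. Lemma 4.5 with $r=R$, together with (4.7), gives $\int_{t_1}^{t_2}\mu\le CR$. Integrating (4.5) and using (4.1), (4.4) and (4.6), we get

$$\Big|\int_{\varphi(Z(t_1))}^{\varphi(Z(t_2))}(q_S-q)\Big|\le CR.$$

The limits of integration lie within $CR$ of $\psi(a)$ and $\psi(b)$, respectively. Hence $|I(S)|\le C(1\wedge R)$. The same inequality holds when (6.3) fails, because $I(S)$ is bounded uniformly in small $h$. Combine it with (6.1) and (6.2). ∎

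### 6.2 The Exact Order of the Error

Let $\mathcal E(\gamma,u)$ be the supremum of $E[1\wedge D]$ over all $(\gamma,u)$-Robbins–Monro processes with $X_0=x(0)$ and $Y_n=0$.

**Theorem 3.** *Let $F$ be bounded, let Assumption L hold, and fix $\bar u>0$. There are $c,C,\gamma_*>0$ such that, for $0<\gamma\le\gamma_*$ and $0\le u\le\bar u$,*

$$c\big(u\sqrt\gamma+\omega(\gamma)\big)\le\mathcal E(\gamma,u)+\gamma\le C\big(u\sqrt\gamma+\omega(\gamma)\big).$$

*Moreover, there is $u_0$, depending only on $F$ and $x$, such that for each $\gamma\le\gamma_*$ some $(\gamma,u_0)$-Robbins–Monro process with $X_0=x(0)$, $Y_n=0$ and constant step $\gamma$ satisfies*

$$E[1\wedge D]\ge c\,\omega(\gamma)-C\sqrt\gamma.$$

*Proof.* The upper bound follows by integrating the tail in Theorem 2. Proposition 6.1 with $h=\gamma/K_0$, together with Lemma 3.2, gives

$$\mathcal E(\gamma,u)+\gamma\ge c\,\omega(\gamma).\tag{6.4}$$

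For the other term, take $\Lambda\ge\bar u$ and $\beta=u/(2\Lambda)$. Use the constant step $\gamma$ and the noise $U_{n+1}=\beta\zeta_{n+1}F(X_n)$, where the $\zeta_n$ are independent fair signs. Every realization is also an Euler scheme with steps $\gamma(1+\beta\zeta_{n+1})$. Its times are $\sigma_n=n\gamma+\beta\gamma M_n$, where $M_n=\zeta_1+\dots+\zeta_n$.

Let $[0,b]$ be the first initial interval, and let $n=\lfloor b/(2\gamma)\rfloor$, so that $\sigma_n\in[0,b]$. Theorem 1 gives $1\wedge|X_n-x(\sigma_n)|\le C\omega(\gamma)$. Since $\psi'\ge1$, we also have $|x(\sigma_n)-x(n\gamma)|\ge\beta\gamma|M_n|/\Lambda$. Therefore

$$1\wedge\frac{\beta\gamma|M_n|}\Lambda\le(1\wedge D)+C\omega(\gamma).$$

As $EM_n^2=n$ and $EM_n^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr[|M_n|\ge\sqrt n/2]\ge3/16$. Thus $cu\sqrt\gamma\le\mathcal E(\gamma,u)+C\omega(\gamma)$. With (6.4), this proves the lower bound.

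For the last assertion, let $(z_j)$ be the scheme of Proposition 6.1 for $h=\gamma$. Denote its steps by $h_j\in[\gamma,K_0\gamma]$, its times by $t_j$, and its error by $D_z$. Let $J$ be the Markov chain that starts at 0, moves from $j$ to $j+1$ with probability $\gamma/h_j$, and otherwise stays at $j$. Then $X_n=z_{J_n}$ has conditional mean increment $\gamma F(X_n)$, and its noise is bounded by $u_0=K_0\sup|F|$.

The sequence $t_{J_n}-n\gamma$ is a martingale with increments bounded by $K_0\gamma$. By Doob's inequality, $M^*=\max_{n\le T/\gamma}|t_{J_n}-n\gamma|$ satisfies $EM^*\le C\sqrt\gamma$.

For each $t\in[0,T]$ there is $n\le T/\gamma$ with $|t_{J_n}-t|\le M^*+K_0\gamma$, and then $|n\gamma-t|\le2M^*+K_0\gamma$. Both $x$ and the interpolation of $(z_j)$ are $\Lambda$-Lipschitz, so

$$D_z\le D+\Lambda(3M^*+2K_0\gamma).$$

Truncate at 1, take expectations, and apply Proposition 6.1. ∎

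**Corollary 6.2.** *Let $F$ be bounded, let Assumption L hold, and fix $u>0$.*

1. *$\mathcal E(\gamma,u)\to0$ as $\gamma\to0$ if and only if $v$ is Riemann integrable on $[0,T]$.*
2. *The condition $\omega(h)=O(\sqrt h)$ as $h\to0$ holds if and only if there is $c>0$ such that*
$$\Pr[D\ge\varepsilon]\le2\exp(-c\varepsilon^2/\gamma)$$
*for all $\gamma>0$, all $0<\varepsilon\le1$, and all processes in the definition of $\mathcal E(\gamma,u)$. It is also equivalent to $\mathcal E(\gamma,u)=O(\sqrt\gamma)$, and it holds if $v$ has finite 2-variation.*
3. *The conclusion of Corollary 5.1 holds if and only if $v$ has bounded variation.*

*Proof.* Part 1 follows from Theorem 3 and Lemma 3.2.

For part 2, if $\omega(h)=O(\sqrt h)$, then Theorem 2 applies whenever $C\sqrt\gamma\le\varepsilon\le1$. For smaller $\varepsilon$, the stated bound exceeds 1 once $c$ is small. The tail bound implies $\mathcal E(\gamma,u)=O(\sqrt\gamma)$, which implies $\omega(h)=O(\sqrt h)$ by Theorem 3. The last claim is in Lemma 3.2.

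For part 3, the conclusion of Corollary 5.1, applied to Euler schemes, gives $\mathcal E(\gamma,0)=O(\gamma)$. Hence $\omega(h)=O(h)$, and $v$ has bounded variation. The converse is Corollary 5.1 itself. ∎

## 7 Best Responses in Games

Consider $k$ populations whose members choose between actions 0 and 1, and let $z_i$ be the share of population $i$ playing 1. Players have random payoff types. Let $B_i(z)$ be the probability that action 1 is a best response to $z$ for a player of population $i$. With ties broken in favor of action 1, the aggregate best-response dynamics is $F(z)=B(z)-z$; see Ely & Sandholm (2005).

Assume strategic complementarity, in the sense that $B:\mathbb R^k\to[0,1]^k$ is Borel and coordinatewise nondecreasing. With countably many types, $B$ can jump across a dense family of intersecting indifference hyperplanes. The field is then neither piecewise Lipschitz nor one-sided Lipschitz.

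Let each population have $M$ members. In each period, one uniformly chosen member of each population draws a new type and plays a best response. The shares form a $(1/M,2\sqrt k)$-Robbins–Monro process with constant step $1/M$ and $Y_n=0$.

**Proposition 7.1.** *Let $x$ be a solution such that every coordinate of $F$ is at least some $\kappa>0$ on a neighborhood of $x([0,T])$. There is $c>0$ such that, for all $M$ and all $0<\varepsilon\le1$ with $|X_0-x(0)|\le c\varepsilon$,*

$$\Pr[D\ge\varepsilon]\le2\exp(-cM\varepsilon^2).$$

*Proof.* Assumption L holds with

$$\Gamma=\mathbb R^k_+,\qquad \varphi(z)=z_1/\kappa,\qquad G(s,z)=F(z),\qquad W(z)=\sum_i\big(B_i(z)+z_i\big).$$

The variation of $v$ is at most $W(x(T))-W(x(0))$, so $\omega(1/M)\le C/M$. Theorem 2 gives the bound for $\varepsilon\ge C'/M$. For smaller $\varepsilon$ it is trivial once $c$ is small. ∎
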